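# Optimal Dual Gradient Rates for Distributed Model Predictive Control on Every Given Asynchronous Schedule

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the dual of a box-constrained linear-quadratic distributed model predictive control (DMPC) problem when each node evaluates its block of the gradient at its own, possibly time-varying, speed. For every schedule and all bounds on the nodes' initial errors, we determine the best worst-case expected dual error up to absolute constants. The upper bound is attained by a randomized distributed method tuned to the schedule and to these bounds. The lower bound holds, in sufficiently high dimension, for all methods that access the problem only through gradient blocks. If only a bound on each node's update interval is known, the method needs no global clock and has an expected $O(1/k^2)$ rate in which each node is weighted by its own interval. This rate carries a factor at most logarithmic in the spread of the intervals, which we show to be necessary.**

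***Index Terms*— Distributed model predictive control, asynchronous algorithms, acceleration, oracle complexity.**

## I. Introduction

Dual decomposition turns a DMPC problem into the minimization of a smooth convex function $q$ whose gradient can be computed block by block over the network. Synchronous accelerated methods solve it at rate $O(1/k^2)$ [2], [3], and unaccelerated dual ascent tolerates bounded asynchrony [4]. Maffei, Iannelli, Glielmo and Borrelli [1, Th. 2] state an $O(1/k^2)$ rate, with an unspecified constant, when every node updates at least once in any $\overline K$ consecutive instants.

A rate $O(\overline K^2/k^2)$ can be obtained by waiting for the slowest node [5]. For a common delay, this is optimal among linear-span methods [6], and it has recently been attained up to logarithms without idling [7]. Other asynchronous accelerated methods require random block selection and small delays [8], or additional structure in the objective [9].

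Less is known when the speeds differ. If node $i$ is activated independently with probability $1/K_i$ and its initial error is $\rho_i$, accelerated coordinate descent has expected error $O(\sum_iK_i^2\rho_i^2/k^2)$ [10]. Separate deterministic complexities are known for two blocks [11]. The closest work is the multi-timescale primal-dual method of Zhang and Jaillet [12]. Its rates depend on weighted averages of the periods of the dual blocks, but the schedule is periodic and all primal variables are updated at every instant. Oracle models for general schedules appear in [13], [14], where workers return stochastic gradients in all the variables.

In this paper we obtain the following results.

- For **every** schedule known in advance, the minimax expected error at time $k$ is within absolute constants of $\Gamma_k^2$, where $\Gamma_k$ is the explicit quantity (4) (Theorem 3). Neither periodicity nor bounded delays are assumed.
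- If node $i$ completes an update in every interval of length $K_i$, an expected error $O(L\sum_iK_i^2\rho_i^2/k^2)$ is attainable knowing only the $K_i$ (Theorem 2). Here $L$ is the number of dyadic ranges that contain some $K_i$.
- The factor $L$ is necessary even for periodic activations (Corollary 2). Thus the random-activation rate of [10] cannot be extended to deterministic schedules.

To our knowledge, no characterization up to constants was previously available for block gradients on general schedules. Our method differs from that of [1] and uses none of its convergence results. Indeed, if the safeguard [1, (15)] is read literally, it holds with equality at the initialization $\lambda^{-1}=\lambda^0$ and freezes the iterates.

Several ingredients are borrowed. Acceleration by optimistic online learning comes from [15], [16], and the treatment of delay by optimism from [17]. Mixing one lag per time scale appears in [12], and weighted sums of smoothness inequalities in [18]. The lower bound uses a smoothed maximum of affine functions with a safeguard against large queries [19], [20], and a random embedding as in [21].

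## II. Problem setup

### A. The dual problem

As in [1], a plant $x^+=Ax+Bu$ consists of subsystems $i\in\mathcal V=\{1,\dots,N\}$. Each has positive definite state, input and terminal weights $Q_i,R_i,S_i$, and box constraints whose bounds may be infinite or coincide. Stacking the states and inputs over the horizon $T$ gives

$$\min_{z\in\mathcal Z}\ \tfrac12z^\top Hz\quad\text{s.t.}\quad Cz=c,\tag{1}$$

where $\mathcal Z$ is a box and $Cz=c$ encodes the dynamics. We assume that (1) is feasible. The convex dual function

$$q(\lambda)=\max_{z\in\mathcal Z}\left\{\langle\lambda,Cz-c\rangle-\tfrac12z^\top Hz\right\}$$

then has a minimizer $\lambda^*$, and $q^*=q(\lambda^*)=-\frac12\|z^*\|_H^2$, where $z^*$ solves (1). If $z(\lambda)$ denotes the maximizer, the gradient is $g(\lambda)=Cz(\lambda)-c$. Node $i$ owns the blocks $\lambda_i$ and $g_i$, and $g_i$ depends only on multipliers at most two hops away.

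Fix a positive definite matrix

$$D=\operatorname{blkdiag}(D_1,\dots,D_N)\succeq V:=CH^{-1}C^\top.\tag{2}$$

The step-size condition [1, (13)] implies (2) for $D_i=V_i/\alpha_i$, in the notation used there. Since the primal cost is 1-strongly convex in $\|\cdot\|_H$, the function $q$ is 1-smooth in $\|\cdot\|_D$. Hence, by [22, Th. 2.1.5], for all $x,y$,

$$q(x)\ge q(y)+\langle g(y),x-y\rangle+\tfrac12\|g(x)-g(y)\|_{D^{-1}}^2.\tag{3}$$

### B. Schedules

Time takes the values $1,2,\dots$. A *job* of node $i$ is a pair of times $s<s'$. At time $s$ a point $\lambda$ is chosen, and at time $s'$ the result $g_i(\lambda)$ becomes available. The duration includes computing the required primal variables and all communication. Linear combinations of available results are not charged.

A *schedule* lists the jobs of each node. Jobs may overlap, and finitely many start at each time. An interval *contains* a job if it contains both $s$ and $s'$. The activation model of [1] is the case $s'=s+1$.

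A *method* chooses its query points and its output as measurable functions of the available results and of a random seed. It knows the dimensions, $D$ and the starting point $\lambda^0$, and has no other access to the problem data.

Fix a schedule, a time $k$ and radii $\rho_i>0$, all known to the method. Let

$$\mathcal E_k=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathbb E\,[q(\text{output at time }k)-q^*].$$

The supremum is over problems (1)–(2) of any dimension that have a dual minimizer with $\|\lambda_i^0-\lambda_i^*\|_{D_i}\le\rho_i$ for all $i$.

For a nonempty $\mathcal S\subseteq\mathcal V$, put $\rho(\mathcal S)=(\sum_{i\in\mathcal S}\rho_i^2)^{1/2}$. Let $r_1=1$, and let $r_{m+1}$ be the least $r$, or $\infty$ if there is none, such that $[r_m,r]$ contains a job of every node in $\mathcal S$. The *rounds* of $\mathcal S$ are the nonempty sets $[r_m,r_{m+1})\cap\{1,\dots,k\}$. Define

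$$\Gamma_k=\min_{\mathcal P,\ \mu}\ \sum_{\mathcal S\in\mathcal P}\rho(\mathcal S)\,\sigma_\mu(\mathcal S),\qquad \sigma_\mu(\mathcal S)=\Big(\sum_{W\text{ round of }\mathcal S}\mu(W)^3\Big)^{1/2}.\tag{4}$$

Here $\mathcal P$ ranges over the partitions of $\mathcal V$, and $\mu$ over the probability vectors on $\{1,\dots,k\}$. The partition decides which nodes advance together, and $\mu$ decides how much progress is attempted at each time.

## III. Distributed multirate method

The method runs over logical steps $t=1,2,\dots$, finite or infinite in number. A *plan* consists of:

- a partition of the nodes into groups $\mathcal V_\ell$, with step sizes $\eta_\ell>0$;
- for each group, a partition of the steps into consecutive finite *windows* $W_{\ell,1},W_{\ell,2},\dots$;
- weights $\mu_t>0$, not necessarily summing to one.

For $t\in W_{\ell,m}$ let $\hat W_\ell(t)=W_{\ell,m-1}\cup\dots\cup W_{\ell,m+2}$. Windows that do not exist are treated as empty, and all quantities indexed by them are zero. The plan is *admissible* if

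$$\sum_\ell\eta_\ell\,\mu(\hat W_\ell(t))^2\le\tfrac1{24}\quad\text{for all }t.\tag{5}$$

Put $v_t=\mu_1+\dots+\mu_t$ and $a_t=v_t^2-v_{t-1}^2$. For each group, omitting the index $\ell$, define

$$b_m=\sum_{t\in W_m}a_t,\qquad \gamma_m=\begin{cases}b_{m-1}+b_m&\text{if }\eta(b_{m-1}+b_m)>\frac12,\\0&\text{otherwise,}\end{cases}\qquad F_m=2\eta(\gamma_m^2+\gamma_{m+1}^2).$$

Let $\pi^\ell_{st}=F_ma_sa_t/(b_{m-1}b_m)$ if $s\in W_{m-1}$ and $t\in W_m$, and let $\pi^\ell_{st}=0$ for all other pairs. The averaging weights are

$$\pi_{st}=\sum_\ell\pi^\ell_{st}+\omega_s\mathbf 1_{\{t=s+1\}},\qquad \omega_t=v_t^2-\sum_\ell\sum_{s\le t<u}\pi^\ell_{su}.\tag{6}$$

If the plan ends at step $k$, we keep the formal weight $\pi_{k,k+1}=\omega_k$.

For $i\in\mathcal V_\ell$ and $t\in W_{\ell,m}$, the iterations are

$$\zeta_i^t=\lambda_i^0-\eta_\ell D_i^{-1}\Big(\sum_{j\le m-2}b_j\hat g_{i,j}+\gamma_m\hat g_{i,m-2}\Big),\tag{7a}$$

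$$\tilde\lambda_i^t=\frac{a_t\zeta_i^t+\sum_{s<t}\pi_{st}\tilde\lambda_i^s}{a_t+\sum_{s<t}\pi_{st}},\qquad \lambda_i^t=\frac1{v_t^2}\sum_{s\le t}a_s\zeta_i^s.\tag{7b}$$

The output is $\lambda^t$. The gradient samples $\hat g_{i,m}$ are produced as follows.

> **Algorithm 1:** evaluation $m$ of node $i\in\mathcal V_\ell$.
>
> 1) Draw $s_{i,m}\in W_{\ell,m}$ with $\Pr(s_{i,m}=t)=a_t/b_m$, independently of all other draws.
> 2) Form by (7) the blocks of $\tilde\lambda^{s_{i,m}}$ on which $g_i$ depends.
> 3) Compute $\hat g_{i,m}=g_i(\tilde\lambda^{s_{i,m}})$.
> 4) Send $D_i^{-1}\hat g_{i,m}$ to the nodes whose gradients depend on $\lambda_i$.

A sample from window $m$ is first used in window $m+2$, which leaves a full window for computing it. Given the results of node $i$, the recursion (7) involves only block $i$. It can be run with a constant number of stored vectors per group, because $\sum_s\pi^\ell_{st}\tilde\lambda_i^s$ is a multiple of a weighted mean over the previous window.

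### A. Convergence analysis

***Lemma 1:*** For an admissible plan, $F_1=0$ in every group and $\omega_t\ge0$ for all $t$.

*Proof:* By (5), $\eta(b_1+b_2)=\eta\,\mu(W_1\cup W_2)^2\le1/24$. Thus $\gamma_1=\gamma_2=0$ and $F_1=0$.

Let $t\in W_m$ and $\Delta=\mu(\hat W_\ell(t))$. For $j\in\{m,m+1,m+2\}$ we have $\gamma_j\le2(v_t+\Delta)\Delta$. If $\gamma_j>0$, then $2\Delta^2\le1/(12\eta)<\gamma_j/6$. In either case $\gamma_j\le\frac{12}5v_t\Delta$.

The sum $\sum_{s\le t<u}\pi^\ell_{su}$ is a convex combination of $F_m$ and $F_{m+1}$. It is therefore at most $4\eta(\frac{12}5v_t\Delta)^2\le24\eta\Delta^2v_t^2$. Summing over the groups and using (5) gives $\omega_t\ge0$. ■

***Theorem 1:*** Assume (2). For an admissible plan and any dual minimizer $\lambda^*$, put

$$\mathcal B=\sum_\ell\frac1{2\eta_\ell}\sum_{i\in\mathcal V_\ell}\|\lambda_i^0-\lambda_i^*\|_{D_i}^2.$$

Then $\mathbb E[q(\lambda^n)-q^*]\le\mathcal B/v_n^2$ at every step $n$. Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,

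$$q(\lambda^n)-q^*\le\frac{\mathcal B}{\delta v_n^2}\quad\text{for all }n\text{ simultaneously}.$$

*Proof:* After the change of variables $\lambda\mapsto D^{1/2}\lambda$, we may assume $D=I$.

*1) Averaging.* By (6), $\sum_{s\le t<u}\pi_{su}=v_t^2$. Subtracting the same identity at $t-1$ gives $a_t+\sum_{s<t}\pi_{st}=\sum_{u>t}\pi_{tu}$. Consequently, for any sequence $x_t$,

$$\sum_{t\le n}\Big[a_tx_t+\sum_{s<t}\pi_{st}(x_t-x_s)\Big]=\sum_{s\le n<u}\pi_{su}x_s.\tag{8}$$

By (7b), $a_t\zeta^t=a_t\tilde\lambda^t+\sum_s\pi_{st}(\tilde\lambda^t-\tilde\lambda^s)$. Thus (8) gives $\lambda^n=v_n^{-2}\sum_{s\le n<u}\pi_{su}\tilde\lambda^s$, which is a convex combination by Lemma 1.

Write $g^t=g(\tilde\lambda^t)$ and $f_t=q(\tilde\lambda^t)-q^*$. Apply (3) with $y=\tilde\lambda^t$, first for $x=\lambda^*$ and then for $x=\tilde\lambda^s$. This yields

$$a_t\langle g^t,\zeta^t-\lambda^*\rangle\ge a_t\big(f_t+\tfrac12\|g^t\|^2\big)+\sum_{s<t}\pi_{st}\big(f_t-f_s+\tfrac12\|g^t-g^s\|^2\big).$$

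Sum over $t\le n$, and use (8), the convexity of $q$ and $\pi_{st}\ge\pi^\ell_{st}$. We obtain

$$v_n^2\,(q(\lambda^n)-q^*)\le\sum_i\sum_{t\le n}X_{i,t},\tag{9}$$

where, for $i\in\mathcal V_\ell$,

$$X_{i,t}=a_t\langle g_i^t,\zeta_i^t-\lambda_i^*\rangle-\tfrac{a_t}2\|g_i^t\|^2-\tfrac12\sum_{s<t}\pi^\ell_{st}\|g_i^t-g_i^s\|^2.$$

*2) A pathwise bound for one node.* Fix $i$, write $\hat g_m=\hat g_{i,m}$, and let $\zeta_m$ be the value of $\zeta_i^t$ on $W_m$. Put

$$\Sigma_m=\sum_{j\le m}b_j\hat g_j,\qquad d_m=\hat g_m-\hat g_{m-1},\qquad e_m=b_{m-1}\hat g_{m-1}+b_m\hat g_m-\gamma_m\hat g_{m-2}.$$

Then $\zeta_m=\lambda_i^0-\eta\Sigma_m+\eta e_m$. For every $M$,

$$\begin{aligned}\sum_{m\le M}b_m\langle\hat g_m,\zeta_m-\lambda_i^*\rangle&=\langle\Sigma_M,\lambda_i^0-\lambda_i^*\rangle-\tfrac\eta2\|\Sigma_M\|^2+\eta\sum_{m\le M}\big(\langle b_m\hat g_m,e_m\rangle-\tfrac12\|b_m\hat g_m\|^2\big)\\&\le\frac{\|\lambda_i^0-\lambda_i^*\|^2}{2\eta}+\frac\eta2\sum_{m\le M}\|e_m\|^2.\end{aligned}$$

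If $\gamma_m=0$, then $\eta(b_{m-1}+b_m)\le\frac12$, and the Cauchy–Schwarz inequality gives

$$\eta\|e_m\|^2\le\tfrac12\big(b_{m-1}\|\hat g_{m-1}\|^2+b_m\|\hat g_m\|^2\big).$$

If $\gamma_m>0$, then $e_m=\gamma_md_{m-1}+b_md_m$, so

$$\eta\|e_m\|^2\le2\eta\gamma_m^2\big(\|d_{m-1}\|^2+\|d_m\|^2\big).$$

Therefore, for every $M\ge0$,

$$\sum_{m\le M}Y_{i,m}\le\frac{\|\lambda_i^0-\lambda_i^*\|^2}{2\eta},\qquad Y_{i,m}:=b_m\langle\hat g_m,\zeta_m-\lambda_i^*\rangle-\tfrac{b_m}2\|\hat g_m\|^2-\tfrac{F_m}2\|d_m\|^2.\tag{10}$$

*3) Expectations.* Let $n_*$ be a bounded random step such that the event $\{t\le n_*\}$ is determined by $\lambda^1,\dots,\lambda^{t-1}$. By (7a), all iterates up to the end of $W_m$ are functions of the draws other than $s_{i,m-1}$ and $s_{i,m}$. Averaging over these two draws, and recalling that $F_1=0$, gives

$$\mathbb E\big[\mathbf 1_{\{s_{i,m}\le n_*\}}Y_{i,m}\big]=\mathbb E\sum_{t\in W_m}\mathbf 1_{\{t\le n_*\}}X_{i,t}.$$

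The indices $m$ with $s_{i,m}\le n_*$ form an initial segment. Hence (9) and (10) imply

$$\mathbb E\big[v_{n_*}^2(q(\lambda^{n_*})-q^*)\big]\le\mathcal B.$$

Taking $n_*=n$ proves the first claim. For the second, let $n_*$ be the first step at which the claimed bound fails, capped at $\bar n$. By Markov's inequality, a failure by step $\bar n$ has probability at most $\delta$. Now let $\bar n$ increase. ■

***Corollary 1:*** Under the same assumptions, both $\mathbb E\|z(\lambda^n)-z^*\|_H^2$ and $\mathbb E\|Cz(\lambda^n)-c\|_{D^{-1}}^2$ are at most $2\mathcal B/v_n^2$.

*Proof:* The function maximized in the definition of $q(\lambda)$ is 1-strongly concave in $\|\cdot\|_H$ and equals $q^*$ at $z^*$. Thus $\frac12\|z(\lambda)-z^*\|_H^2\le q(\lambda)-q^*$. For the residual, use (3) with $y=\lambda^*$. ■

## IV. Asynchronous distributed algorithm

Call step $t$ *ready* once all results appearing in (7a) at steps up to $t$ are available. Whenever one of its jobs starts, node $i$ selects the least $m$ for which $\hat g_{i,m}$ is not yet available. It performs that evaluation if the required blocks can be formed. Each $s_{i,m}$ is drawn only once.

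This rule uses no clock. For a fixed plan, the schedule affects when the iterates are obtained, but not their values.

***Lemma 2:*** Let $\tau_1\le\tau_2\le\cdots$ be times. Suppose that, whenever $t$ and $t'$ are the first steps of two consecutive windows of a group, $[\tau_t,\tau_{t'}]$ contains a job of each node in that group. Then every step $t$ is ready at time $\tau_t$.

*Proof:* We use induction on the step. A new result $\hat g_{i,m}$ is needed only at the first step $t'$ of $W_{m+2}$. Let $t$ be the first step of $W_{m+1}$. At time $\tau_t$, the earlier results of node $i$ are available and $\tilde\lambda^{s_{i,m}}$ can be formed. The job in $[\tau_t,\tau_{t'}]$ therefore delivers $\hat g_{i,m}$, unless that result is already available. ■

### A. Bounded update intervals

***Assumption 1:*** There are positive integers $K_i$ such that $[t,t+K_i]$ contains a job of node $i$ for every $t\ge1$.

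The assumption of [1] is the special case of unit-length jobs and $K_i=\overline K$. Let $\mathcal C_j=\{i:2^j\le K_i<2^{j+1}\}$, let $L$ be the number of nonempty classes, and put

$$\Phi=\sum_j2^j\rho(\mathcal C_j).$$

Sums over $j$ run over the nonempty classes.

***Theorem 2:*** Assume (2), and choose $w_j>0$ with $\sum_jw_j=1$. Use the groups $\mathcal C_j$, windows of $2^{j+1}$ steps, $\mu_t=1$ and $\eta_j=w_j/(1536\cdot4^j)$. On every schedule satisfying Assumption 1 and for every $k$, step $k$ is ready at time $k$, and

$$\mathbb E[q(\lambda^k)-q^*]\le\frac{768}{k^2}\sum_j\frac{4^j}{w_j}\sum_{i\in\mathcal C_j}\|\lambda_i^0-\lambda_i^*\|_{D_i}^2.\tag{11}$$

In addition, $q(\lambda^k)-q^*=O(1/k^2)$ almost surely.

*Proof:* The left side of (5) is at most $\sum_j\eta_j(4\cdot2^{j+1})^2=1/24$. Apply Theorem 1, and Lemma 2 with $\tau_t=t$. Letting $\delta\downarrow0$ gives the almost sure statement. ■

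The choice $w_j=1/L$ requires no information on $\lambda^*$ and gives

$$\mathbb E[q(\lambda^k)-q^*]\le\frac{768\,L}{k^2}\sum_iK_i^2\|\lambda_i^0-\lambda_i^*\|_{D_i}^2.\tag{12}$$

If the radii are known, the choice $w_j=2^j\rho(\mathcal C_j)/\Phi$ gives the bound $768\,\Phi^2/k^2$.

If even the $K_i$ are unknown, take a single group, one-step windows, $\mu_t=1$ and $\eta=1/384$. The method is then deterministic. With $\overline K=\max_iK_i$, Lemma 2 for $\tau_t=1+(t-1)\overline K$ gives an error of at most $192\,\overline K^2\|\lambda^0-\lambda^*\|_D^2/k^2$ at time $k$. This recovers the rate stated in [1].

### B. Arbitrary schedules

***Theorem 3:*** In the model of Section II, for every schedule, every $k\ge1$ and all positive radii,

$$5\cdot10^{-6}\,\Gamma_k^2\le\mathcal E_k\le6400\,\Gamma_k^2.$$

The upper bound is attained by Algorithm 1 with a plan that depends only on the schedule, $k$ and the radii. The lower bound already holds for problems with $T=1$, $D=I$ and $\lambda^0=0$, of sufficiently large dimension.

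*Proof of the upper bound:* Let $\{\mathcal V_\ell\}$ and $\mu$ attain (4), and write $\sigma_\ell=\sigma_\mu(\mathcal V_\ell)$. Take the rounds of each group as its windows, and set

$$\eta_\ell=\frac{\rho(\mathcal V_\ell)}{3200\,\Gamma_k\sigma_\ell},\qquad \Lambda(t)=\sum_\ell\eta_\ell\,\mu(\hat W_\ell(t))^2.$$

With $h_m=\mu(W_{\ell,m})$, the inequalities of Hölder and Minkowski give

$$\sum_t\mu_t\,\mu(\hat W_\ell(t))^2=\sum_mh_m(h_{m-1}+\dots+h_{m+2})^2\le16\sigma_\ell^2.$$

Thus $\sum_t\mu_t\Lambda(t)\le1/200$, and the set $G=\{t:\Lambda(t)\le1/100\}$ has $\mu(G)\ge1/2$.

Let $\mu'$ equal $\mu$ on $G$ and zero elsewhere. For any $t$, let $t^-\le t\le t^+$ be the nearest points of $G$ on each side. Then

$$G\cap\hat W_\ell(t)\subseteq\hat W_\ell(t^-)\cup\hat W_\ell(t^+),$$

where a set is omitted if its point does not exist. It follows that

$$\sum_\ell\eta_\ell\,\mu'(\hat W_\ell(t))^2\le2\Lambda(t^-)+2\Lambda(t^+)\le\tfrac1{25}.$$

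Adding a sufficiently small positive number to each $\mu'_t$ gives an admissible plan with $v_k\ge1/2$. By Lemma 2 with $\tau_t=t$, step $k$ is ready at time $k$. Theorem 1 bounds its expected error by $2\sum_\ell\rho(\mathcal V_\ell)^2/\eta_\ell=6400\,\Gamma_k^2$. ■

### C. The lower bound

We first construct vectors that the schedule can reveal only in sequence. A *chain* consists of disjoint finite index sets $J_i$ with union $J$, vectors $\phi_1,\dots,\phi_k,\xi\in\mathbb R^J$, and numbers $\nu_t\ge0$ with $\sum_t\nu_t\le1$, such that:

(a) for each $j\in J_i$ there is a nonempty interval $T_j\subseteq\{1,\dots,k\}$ that contains no job of node $i$, and $\phi_t(j)=0$ for $t\notin T_j$;

(b) $\|\sum_tp_t\phi_t\|^2\le\sum_t\nu_tP_t^2$ for all $p\in\mathbb R^k$, where $P_t=p_t+\dots+p_k$;

(c) the restriction $\xi_i$ of $\xi$ to $J_i$ satisfies $\|\xi_i\|\le\rho_i$.

We use the minimax theorem [23] in the following form. For a continuous convex-concave function on a product of convex sets, one of which is compact, the infimum and supremum may be exchanged.

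***Lemma 3:*** There is a chain with $\langle\phi_t,\xi\rangle\ge\Gamma_k/65$ for all $t$.

*Proof:* The vectors $(\langle\phi_t,\xi\rangle)_{t\le k}$ obtained from chains form a convex set. Indeed, two chains can be combined by concatenating their vectors with factors $\sqrt\alpha$ and $\sqrt{1-\alpha}$, and averaging their $\nu_t$ with weights $\alpha$ and $1-\alpha$. Since $\Gamma_k>0$, the minimax theorem reduces the claim to finding, for each probability vector $\mu$, a chain with

$$\sum_t\mu_t\langle\phi_t,\xi\rangle\ge\Gamma_k/64.\tag{13}$$

*1) Assigning dyadic intervals to nodes.* Divide $[0,1]$ into consecutive closed intervals $E_t$ of lengths $\mu_t$. For a dyadic interval $I\subseteq[0,1]$, let $T(I)$ be the interval of times $t$ for which $E_t$ meets the interior of $I$. Let $\mathcal V(I)$ be the set of nodes with no job in $T(I)$. We keep only the finitely many $I$ with $\mathcal V(I)\ne\emptyset$ and $|I|\ge\frac14\min\{\mu_t:\mu_t>0\}$.

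Given $y\in(0,\infty)^N$, partition the nodes into the nonempty sets $\mathcal S_\ell=\{i:2^\ell\le y_i<2^{\ell+1}\}$, $\ell\in\mathbb Z$. Let $W$ be a round of $\mathcal S_\ell$ with $\mu(W)>0$. Then $\bigcup_{t\in W}E_t$ contains a dyadic $I$ with $|I|\ge\mu(W)/4$, and $T(I)\subseteq W$.

By the definition of rounds, some node of $\mathcal S_\ell$ has no job in $W$, so $\mathcal V(I)$ meets $\mathcal S_\ell$. Different rounds of $\mathcal S_\ell$ give different intervals $I$. Also, the sum of $2^\ell$ over the sets $\mathcal S_\ell$ that meet $\mathcal V(I)$ is at most $2\max_{i\in\mathcal V(I)}y_i$. Therefore

$$\sum_I|I|^3\max_{i\in\mathcal V(I)}y_i+\sum_i\frac{\rho_i^2}{y_i}\ \ge\ \sum_\ell\Big(\frac{2^\ell\sigma_\mu(\mathcal S_\ell)^2}{128}+\frac{\rho(\mathcal S_\ell)^2}{2^{\ell+1}}\Big)\ \ge\ \frac{\Gamma_k}8.$$

Write each maximum as a maximum over probability vectors $(c_{i,I})_{i\in\mathcal V(I)}$, and exchange these maxima with the infimum over $y$. We obtain coefficients such that

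$$\sum_i\rho_i\sqrt{\kappa_i}\ge\Gamma_k/16,\qquad \kappa_i:=\sum_{I:\,i\in\mathcal V(I)}c_{i,I}|I|^3.\tag{14}$$

*2) Building the chain.* Let $\psi_I$ be the Haar function equal to $|I|^{-1/2}$ on the left half of $I$, to $-|I|^{-1/2}$ on the right half, and to zero elsewhere. These functions are orthonormal. The primitive $\Psi_I(x)=\int_0^x\psi_I$ vanishes outside the interior of $I$, and $\int_0^1\Psi_I=|I|^{3/2}/4$.

For $\vartheta\in[0,1]$, set $x_0=0$, $x_t=\min E_t+\vartheta\mu_t$ and $\nu_t=x_t-x_{t-1}$. Let $J_i=\{(i,I):i\in\mathcal V(I)\}$, and define

$$\phi_t(i,I)=\sqrt{c_{i,I}}\,\Psi_I(x_t),\qquad \xi(i,I)=\rho_i\sqrt{c_{i,I}|I|^3/\kappa_i},$$

with $\xi_i=0$ if $\kappa_i=0$. Property (a) holds with the intervals $T(I)$, and (c) is immediate. Property (b) is Bessel's inequality:

$$\Big\|\sum_tp_t\phi_t\Big\|^2=\sum_I\Big\langle\psi_I,\sum_tp_t\mathbf 1_{[0,x_t]}\Big\rangle^2\le\sum_t\nu_tP_t^2.$$

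The average over $\vartheta$ of the left side of (13) is $\frac14\sum_i\rho_i\sqrt{\kappa_i}$. By (14), some $\vartheta$ satisfies (13). ■

*Proof of the lower bound in Theorem 3:* Take the chain of Lemma 3, and put

$$\theta=\frac{\Gamma_k}{75},\qquad\theta_t=\theta\Big(1-\frac t{20k}\Big),\qquad\bar\rho=\rho(\mathcal V),\qquad r=12\theta+4\bar\rho,\qquad\epsilon=\frac\theta{50kr}.$$

*1) The objective.* Let $U=\operatorname{blkdiag}(U_1,\dots,U_N)$, where $U_i\in\mathbb R^{d\times J_i}$ has independent centered Gaussian entries of variance $0.9/d$. Call $U$ *regular* if $0.81I\preceq U^\top U\preceq I$. The probability of this event tends to one as $d\to\infty$.

Fix a finite set $\mathcal N$ of unit vectors in $\mathbb R^{Nd}$ such that $\max_{e\in\mathcal N}\langle e,\lambda\rangle\ge\|\lambda\|/2$ for all $\lambda$. Consider vectors $p$ with entries $p_1,\dots,p_k$ and $p_e$, $e\in\mathcal N$. Let $P_0$ be the sum of all the entries, and let $P_1,\dots,P_k$ be as in (b). Define a matrix $M$, a vector $\beta$ and a positive definite matrix $R$ by

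$$Mp=\sum_ep_ee-\sum_tp_tU\phi_t,\qquad\beta^\top p=\sum_t\theta_tp_t-\bar\rho\sum_ep_e,$$

$$p^\top Rp=4\Big[\sum_{t=1}^k(\nu_t+\tfrac1k)P_t^2+\Big\|\sum_ep_ee\Big\|^2+\sum_ep_e^2+P_0^2\Big].$$

Set

$$f(\lambda)=\max_{p\ge0}\left\{\langle\lambda,Mp\rangle+\beta^\top p-\tfrac12p^\top Rp\right\}.\tag{15}$$

Then $f\ge0$, and $\nabla f(\lambda)=Mp$ at the unique maximizer $p$.

For regular $U$, the point $\lambda^*=0.9\,U(U^\top U)^{-1}\xi$ satisfies $\|\lambda_i^*\|\le\rho_i$ and $\langle U\phi_t,\lambda^*\rangle\ge0.9\,\Gamma_k/65\ge\theta$. All linear coefficients in (15) are then nonpositive. Hence $f(\lambda^*)=0$, and $\lambda^*$ is a minimizer.

*2) Realization as a DMPC problem.* For regular $U$, property (b) gives $\|Mp\|^2<\frac12p^\top Rp$ for all $p\ne0$. Thus $MR^{-1}M^\top\prec I/2$.

Take $T=1$. Give each node $d$ states, whose initial values, lower bounds and upper bounds all equal one. Assign all inputs to node 1, with weight $R$ and box constraint $u\ge-R^{-1}\beta$. Let

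$$A=I-\operatorname{diag}(MR^{-1}\beta),\qquad B=-M,\qquad S_i^{-1}=\tfrac12I-M_iR^{-1}M_i^\top,$$

where $M_i$ is the $i$th block row of $M$. With $p=u+R^{-1}\beta$ we have $Cz-c=Mp$. The problem is feasible at $p=0$, and its dual function equals $f$ up to a constant.

Moreover, $V=\operatorname{blkdiag}(S_i^{-1})+MR^{-1}M^\top\preceq I$, and its diagonal blocks equal $I/2$. So $D=I$ satisfies (2). It also satisfies [1, (13)], with $\alpha_i=1/2$.

*3) Blind points.* Call $\lambda$ *$s$-blind* if $|\langle U\phi_t,\lambda\rangle|\le\epsilon\|\lambda\|$ for all $t\ge s$. We claim that at such a point the maximizer in (15) has $p_t=0$ for every $t>s$.

For $p\ge0$ we have $(Rp)_e\le12P_0$ and $(Rp)_t\ge4P_0$. Optimality in the variables $p_e$ gives $12P_0\ge\|\lambda\|/2-\bar\rho$. If $p_t>0$ for some $t>s$, optimality in $p_t$ gives

$$\theta+\epsilon\|\lambda\|\ge4P_0\ge\|\lambda\|/6-\bar\rho/3.$$

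Since $\epsilon\le1/12$, this forces $\|\lambda\|\le r$. The linear coefficient of $p_s$ then exceeds that of $p_t$ by at least $\theta/(20k)-2\epsilon r>0$. Moving the mass $p_t$ to $p_s$ increases the linear part and does not increase $p^\top Rp$. This contradiction proves the claim.

Now let $\lambda$ be $k$-blind. If $\|\lambda\|\le r$, the linear coefficient of $p_k$ is at least $0.9\theta$. Otherwise, some $p_e$ has coefficient at least $6\theta$. The diagonal entries of $R$ are at most 12, so optimizing this one variable gives

$$f(\lambda)\ge(0.9\theta)^2/24\ge\theta^2/30.\tag{16}$$

*4) All queries are blind.* Fix a method and its seed. Only jobs finishing by time $k$ matter. Count the output as an additional query at time $k$, and let $n_q$ be the total number of queries.

Consider an auxiliary run in which a job started at time $s$ is answered using (15) with the extra constraints $p_t=0$ for $t>s$. The maximizer used in such an answer depends on $U$ only through $U^\top\lambda$.

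Fix $j\in J_i$, let $u_j\in\mathbb R^d$ be the corresponding column of $U_i$, and condition on all other columns. The vector $u_j$ appears explicitly in the answer to a job $(s,s')$ only if the job belongs to node $i$ and $s\ge\min T_j$. By (a), such a job has $s'>\max T_j$. Hence the queries made up to time $\max T_j$ depend on $u_j$ only through its inner products with the $i$th blocks of earlier queries.

Orthonormalize these blocks in chronological order. Each new direction is determined by the components of $u_j$ along the previous ones. The component of $u_j$ along the new direction is therefore conditionally a centered Gaussian of variance $0.9/d$. If $\Pi_j$ projects onto the span of all these directions, then $\mathbb E\|\Pi_ju_j\|^2\le n_q/d$.

By Markov's inequality, for $d$ large enough, independently of the method, the following event has probability at least $0.9$:

$$U\text{ is regular}\quad\text{and}\quad\sum_{j\in J}\|\Pi_ju_j\|^2\le\epsilon^2.$$

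By (b), $\|\phi_t\|\le1$. By (a), for $t\ge s$ the vector $\phi_t$ involves only indices $j$ with $\max T_j\ge s$. On the above event, the Cauchy–Schwarz inequality thus shows that every auxiliary query made at a time $s$ is $s$-blind. By step 3 and induction on time, the auxiliary and true runs coincide, and the output satisfies (16).

Averaging over the seed and over $U$, we find a regular $U$ for which the expected error is at least $0.9\,\theta^2/30\ge5\cdot10^{-6}\,\Gamma_k^2$. ■

***Corollary 2:*** Let node $i$ have exactly the jobs $(t,t+1)$ with $t$ a multiple of $K_i$. This schedule satisfies Assumption 1, and for $k\ge\max_iK_i$,

$$3\cdot10^{-7}\,\Phi^2/k^2\le\mathcal E_k\le768\,\Phi^2/k^2.$$

In particular, no method can replace the factor $L$ in (12) by $o(L)$.

*Proof:* The upper bound follows from Theorem 2. For the lower bound, let $K(\mathcal S)=\max_{i\in\mathcal S}K_i$. The set $\mathcal S$ has at most $1+k/K(\mathcal S)\le2k/K(\mathcal S)$ rounds, so Hölder's inequality gives $\sigma_\mu(\mathcal S)\ge K(\mathcal S)/(2k)$. For every partition $\mathcal P$,

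$$\Phi\le\sum_{\mathcal S\in\mathcal P}\ \sum_{j:\,\mathcal C_j\cap\mathcal S\ne\emptyset}2^j\rho(\mathcal C_j\cap\mathcal S)\le2\sum_{\mathcal S\in\mathcal P}K(\mathcal S)\rho(\mathcal S).$$

Thus $\Gamma_k\ge\Phi/(4k)$, and Theorem 3 applies. Finally, choose the radii so that $2^j\rho(\mathcal C_j)$ is the same for all $L$ classes. Then $\Phi^2\ge\frac L4\sum_iK_i^2\rho_i^2$. ■

## V. Examples

The following examples evaluate the bounds analytically.

### A. One slow node

Let all radii equal one. Suppose that one node is activated every $K\ge2$ instants and the other $N-1$ nodes at every instant. Waiting for the slow node gives the guarantee $O(NK^2/k^2)$. By Corollary 2, the optimal error for $k\ge K$ is

$$\Theta\big((N+K^2)/k^2\big).$$

A node that is up to $\sqrt N$ times slower than the others therefore costs only a constant factor.

### B. Two nodes that exchange speeds

Let $\rho_1\ge\rho_2$ and $k\ge2K$. During the first half of the time, node 1 is activated at every instant and node 2 every $K$ instants. During the second half, their roles are reversed.

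Separate groups and a uniform $\mu$ on the first half give $\Gamma_k=O((\rho_1+K\rho_2)/k)$. Conversely, a single group has $O(k/K)$ rounds and costs $\Omega(K\rho_1/k)$ in (4). With separate groups, node 1 contributes at least $\rho_1/k$. In addition, one half of the time has $\mu$-mass at least $1/2$, and the node that is slow there contributes $\Omega(K\rho_2/k)$. Hence

$$\mathcal E_k=\Theta\big((\rho_1+K\rho_2)^2/k^2\big).$$

Each node completes $\Theta(k)$ jobs and has longest update interval $\Theta(K)$. Neither the job counts nor the longest intervals give the correct rate here.

## VI. Conclusion

For methods based on dual gradient blocks, formula (4) gives the minimax expected error on every known schedule up to absolute constants. Under per-node bounds on the update intervals, the same algorithm attains the optimal worst-case order for given radii without a clock or knowledge of the actual schedule. The constants have not been optimized, and the lower bound does not cover methods that exchange the problem matrices. We leave open whether the order $\Gamma_k^2$ can be attained deterministically, or without advance knowledge of the schedule and the radii.
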